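# Energy localization is necessary for low-rank Vlasov dynamics in nondegenerate fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether kinetic solutions have low rank outside the fluid and weakly nonlinear regimes is an open question [9, Section 2]. Hu and Yu obtained mesh-robust low-rank error bounds by confining solutions to a Sobolev energy ball. Such a ball excludes fine filaments, although free streaming produces filaments of rank two. We prove that fine filaments cannot keep a low rank in a nondegenerate force field.

Consider uniformly bounded solutions of Vlasov equations on $\mathbb T^d\times\mathbb R^d$, with uniformly small velocity tails, whose fields converge in $L^2_tH^1_x$. Suppose that the limit field has an integrable time derivative and satisfies an explicit nondegeneracy condition. Then weak convergence of the solutions implies convergence in operator norm, in mean square over time. Under these assumptions, bounded rank at every accuracy is equivalent to approximate energy localization. For analytic fields of zero mean in one dimension, the exceptions are exactly the rigid waves of constant acceleration, including the zero field.

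The theorem applies to the nonlinear Vlasov–Poisson system. Suppose that a bounded classical solution of finite energy in one dimension keeps a bounded rank at every accuracy. Then each of its long-time limits either is a strong limit or has, at almost every time, a density and a current that are affinely related on a set of positive measure. These results are qualitative. For linear transport in a nonzero stationary analytic field of zero mean in one dimension, we show that the rank needed to resolve filaments grows linearly in time.

## 1. Introduction

A kinetic distribution $f(t,x,v)$ lives on a phase space of up to six dimensions. Low-rank methods replace it by a sum of $r$ products $a_j(t,x)b_j(t,v)$. The factors are advanced by dynamical low-rank (DLR) integrators [10] or step-and-truncate (SAT) schemes [19]; see the review [9]. Whichever integrator is used, its error is at least the distance from the exact solution to the functions of rank $r$.

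One attraction of these methods is that filamentation need not raise the rank. Einkemmer and Lubich [10] observed that free streaming of one spatial mode has rank two at all times. Einkemmer, Ostermann, and Piazzola [11] showed that linearized Vlasov–Maxwell dynamics also keeps a low rank. Recent integrators control their ranks in terms of the best approximation ranks of the solution [1, 8]. The size of these best ranks in nonlinear collisionless problems remains open [9, Section 2], and we know of no earlier lower bound for the Vlasov–Poisson system.

Hu and Yu [18] work with *one-sided energies*, in which each operator acts on $x$ or on $v$ alone. SVD truncation does not increase these energies, and this yields mesh-independent error bounds for solutions that stay in an energy ball. Such a ball is compact, so a fixed spectral space already approximates all of its elements. Does the restriction to an energy ball discard the finely structured solutions for which low rank would be most useful?

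We show that in nondegenerate fields it discards nothing that has low rank. We consider sequences $u_n$ of exact or approximate Vlasov solutions under three conditions:

1. uniform bounds on the amplitude and the velocity tails;
2. a uniform $L^2$ bound on the residual;
3. convergence of the fields in $L^2_tH^1_x$ to a field with an integrable time derivative.

Let $e_r$ denote the best rank-$r$ error in $L^2$. If $u_n$ converges weakly to $u$ and the limit field is nondegenerate, Theorem 5.1 gives, for each fixed $r$,

$$
\int e_r(u_n)^2\,dt=\int e_r(u)^2\,dt+\int\|u_n-u\|^2\,dt+o(1).
$$

The whole oscillation therefore enters the error, however fine the mesh. In one dimension, nondegeneracy means that $1$, $\partial_xE$, and $\partial_tE$ are linearly independent on every set of positive measure. A growing or decaying sinusoidal standing wave has this property.

The weak assumptions on the fields allow us to treat long-time limits of the Vlasov–Poisson system. A solution that mixes toward a nondegenerate limit must have unbounded rank. This holds for bounded classical solutions of finite energy in one dimension, and under a uniform velocity moment bound in higher dimensions. We also show that a fixed weak pulse, applied to a Landau-damped solution, drives the rank to infinity as its delay increases.

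The operator norm is dual to the trilinear form $\int u\,a(t,x)\,b(t,v)$. Christ, Durcik, and Roos [4] proved smoothing inequalities for a form of this kind with fixed polynomial maps. We borrow their broad strategy: extract local frequencies, then exclude a functional equation for them. Our fields are rough and depend on $n$, so both steps need other tools. These are velocity averaging [6, 14, 16], semiclassical measures [13, 20], and a theorem of De Philippis and Rindler [5]. The selection of scales is in the spirit of [15]. The argument gives no rate.

Section 2 introduces the setting and the exceptional examples. Section 3 reduces the operator norm to atoms of a frequency measure, and Section 4 shows that atoms in the two variables are incompatible. Section 5 proves the main theorem, the necessity of energy localization, and sharpness. Sections 6 and 7 treat the Vlasov–Poisson system and stationary fields, and Section 8 concludes.

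## 2. Low-rank approximation and the filamentation difficulty

### 2.1. The evolution equation and low-rank errors

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $z=(x,v)\in\Omega=\mathbb T^d\times\mathbb R^d$, and let $I$ be a bounded open interval. For a force field $E(t,x)$, set

$$
\mathcal L_Eu=\partial_tu+v\cdot\nabla_xu+\operatorname{div}_v(Eu),
$$

in the sense of distributions. We write $(\nabla E)_{ij}=\partial_{x_j}E_i$.

The norm of $L^2(\Omega)$ is $\|\cdot\|$, and that of $L^2(I\times\Omega)$ is $\|\cdot\|_{L^2}$. A function $u\in L^2(\Omega)$ is the kernel of an operator from $L^2_v$ to $L^2_x$, with singular values $\sigma_1(u)\ge\sigma_2(u)\ge\cdots$. Define

$$
\|u\|_{\rm op}=\sigma_1(u),\qquad e_r(u)^2=\sum_{j>r}\sigma_j(u)^2,\qquad \operatorname{rank}_\delta u=\min\{r:e_r(u)\le\delta\}.
$$

Bounded Tucker or tensor-train ranks in the individual coordinates imply a bounded rank between $x$ and $v$. Unboundedness of the latter therefore carries over to these formats.

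### 2.2. Why oscillation alone does not force a large rank

For $d=1$ and $E=0$, the solution $\chi(v)\cos(x-tv)$ has rank at most two for all $t$. A second example comes from the particle energy, which is a sum of a function of $x$ and a function of $v$. Let

$$
E(t,x)=U(x-q(t)),\qquad q\text{ a polynomial of degree at most two},
\tag{2.1}
$$

where $U=-\Phi'$ with $\Phi$ smooth and periodic. The function

$$
\mathcal H=\tfrac12(v-q')^2+\Phi(x-q)+q''\cdot(x-q)
$$

satisfies $\mathcal L_E\mathcal H=0$. Choose $\Lambda_n\to\infty$ with $\Lambda_nq''\in\mathbb Z$, and a nonzero $\chi\in C_c^\infty(\mathbb R)$. Then

$$
u_n=\chi(v)\cos(\Lambda_n\mathcal H)
\tag{2.2}
$$

is periodic in $x$, has rank at most two, and has a uniformly bounded residual. It converges weakly to zero, while $\|u_n(t)\|^2\to\pi\int\chi^2$. A lower bound on the rank must exclude these fields.

### 2.3. Three conditions and nondegenerate fields

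We consider real functions $u_n$ and fields $E_n$ with the following properties.

1. **(H1) Uniform amplitude and tail bounds.** We have $|u_n|\le M$, and $\sup_n\int_I\int_{|v|>R}u_n^2\,dz\,dt\to0$ as $R\to\infty$.
2. **(H2) Uniform residual bound.** We have $\|\mathcal L_{E_n}u_n\|_{L^2}\le M$.
3. **(H3) Convergence of the fields.** We have $E_n\to E$ in $L^2(I;H^1(\mathbb T^d))$, and $\partial_tE\in L^1(I\times\mathbb T^d)$.

Fix Borel representatives of $E$ and its derivatives.

**Definition 2.1 (Nondegenerate times).** A time $t$ is *nondegenerate* for $E$ if the following hold.

- **(N1)** $\det\nabla E(t,x)\ne0$ for almost every $x$.
- **(N2)** If $a,c\in\mathbb R^d$ and $B\in\mathbb R^{d\times d}$ satisfy
$$
B\nabla E=\nabla E^\top B,\qquad B\,\partial_tE-\nabla E^\top a+c=0
\tag{2.3}
$$
at $(t,x)$ for a set of $x$ of positive measure, then $a=0$ and $B=0$.

The times at which (N2) fails form the projection of a Borel set. The nondegenerate times therefore form a Lebesgue measurable set.

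For $d=1$, the definition says that $1,E_x,E_t$ are linearly independent on every set of positive measure. For smooth $E$, a sufficient condition is

$$
W:=E_{xx}E_{txx}-E_{tx}E_{xxx}\ne0\quad\text{for almost every }x.
\tag{2.4}
$$

Indeed, the first two $x$-derivatives of $BE_t-aE_x+c$ vanish almost everywhere on its zero set, and $W$ is the determinant of the resulting system for $(B,a)$.

For $E=\alpha(t)\cos x$, we have $W=\alpha\alpha'$. The field with components $E_i=\alpha(t)\cos x_i$ is likewise nondegenerate in every dimension when $\alpha\alpha'\ne0$, because the first identity in (2.3) forces $B$ to be diagonal.

## 3. Two-point functions bring velocity averaging into the SVD

In this section and the next, (H1)–(H3) hold and all $u_n$ vanish outside one compact subset of $I\times\Omega$. We fix a Borel set $I_0\subset I$ of nondegenerate times and a sequence of lengths $\varepsilon_n\to0$. We write

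$$
[g]^2=\int_{I_0}\|g(t)\|_{\rm op}^2\,dt .
$$

We need the following form of the averaging lemma. Its proof adapts the classical argument to a rough, time-dependent coefficient and is given in Appendix A.

**Lemma 3.1 (Averaging).** *Let $F_n(t,X,V)$ be bounded in $L^\infty(I\times\mathbb R^N\times\mathbb R^N)$ and satisfy*

$$
\partial_tF_n+\operatorname{div}_X\big(A(t,V)F_n\big)=\operatorname{div}_XR_n^1+\operatorname{div}_VR_n^2+R_n^3 .
$$

*Assume that $A$ is square integrable on bounded sets, that $R_n^1\to0$ in $L^2$, and that $R_n^2,R_n^3$ are bounded in $L^2$. Assume that all $F_n,R_n^i$ vanish outside one compact set. Suppose that, for almost every $t\in I_0$, the set $\{V:\tau+A(t,V)\cdot\kappa=0\}$ is null for every $(\tau,\kappa)\ne0$. Then $\int F_n\,dV$ is relatively compact in $L^2(I_0\times\mathbb R^N)$.*

### 3.1. The frequency measure

Let $\zeta=(\xi,\eta)$ be dual to $(x,v)$, and write $y=(z,\zeta)\in Y=\Omega\times\mathbb R^{2d}$. A *symbol* is a finite sum

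$$
p=\sum_i\theta_i(t,z)\varphi_i(\xi)\psi_i(\eta)
$$

of products of real smooth functions. Here $\theta_i$ has compact support, and each $\varphi_i,\psi_i$ is a constant plus a compactly supported function. The symbol is *compact* if all $\varphi_i,\psi_i$ have compact support. With $D=-i\nabla$, put

$$
p_nu_n=\sum_i\theta_i\,\varphi_i(\varepsilon_nD_x)\psi_i(\varepsilon_nD_v)u_n .
$$

If $\varphi(\xi)=\int e^{ih\cdot\xi}\check\varphi(dh)$, then $\varphi(\varepsilon D_x)u(x)=\int u(x+\varepsilon h)\,\check\varphi(dh)$. Each $\check\varphi_i$ is a Schwartz function plus a multiple of the Dirac mass.

After passing to a subsequence, $u_n$ has a semiclassical measure [13, 20]. This is a finite measure $\mu\ge0$ on $I\times Y$ such that

$$
\int u_n\,p_nu_n\to\int p\,d\mu,\qquad \|p_nu_n\|_{L^2}^2\to\int p^2\,d\mu
\tag{3.1}
$$

for every compact symbol. The $(t,z)$-marginal of $\mu$ has a bounded density. To see this, take $p=\theta\,\varphi(\xi/L)\varphi(\eta/L)$ with $\varphi(0)=1$, use $|p_nu_n|\le C|\theta|$, and let $L\to\infty$. We write $\mu_t$, $\mu_{t,x}$, $\mu_{t,v}$, and $\mu_{t,z}$ for the disintegrations of $\mu$ with respect to Lebesgue measure in the indicated variables.

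For $w=(h,k)\in\mathbb R^{2d}$, define the two-point function

$$
K_n(t,z,w)=u_n(t,z+\varepsilon_nw)\,u_n(t,z).
$$

By (3.1), its weak-star limit is $K=\int e^{iw\cdot\zeta}\mu_{t,z}(d\zeta)$.

Put $s_n=\mathcal L_{E_n}u_n$. The product $u_n(t,z')u_n(t,z)$ satisfies the sum of the two transport equations, as one checks on products of test functions. Substituting $z'=z+\varepsilon_nw$ gives

$$
\partial_tK_n+v\cdot\nabla_xK_n+k\cdot\nabla_hK_n+\operatorname{div}_v(E_nK_n)+\operatorname{div}_k(G_nK_n)=S_n,
\tag{3.2}
$$

where

$$
G_n=\frac{E_n(t,x+\varepsilon_nh)-E_n(t,x)}{\varepsilon_n},\qquad
S_n=s_n(z+\varepsilon_nw)u_n(z)+u_n(z+\varepsilon_nw)s_n(z).
$$

By (H3), $G_n\to\nabla E\,h$ in $L^2_{\rm loc}$. By (H2), $S_n$ is bounded in $L^\infty_wL^2_{t,z}$.

**Lemma 3.2 (Transport of frequencies).** *There is $\varsigma\in L^2(\mu)$ such that*

$$
\partial_t\mu+\operatorname{div}_y(b\mu)=\varsigma\mu,\qquad b=(v,\;E,\;-\nabla E^\top\eta,\;-\xi).
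\tag{3.3}
$$

*Proof.* Pass to the limit in (3.2) and take the Fourier transform in $w$. The terms $k\cdot\nabla_hK$ and $(\nabla E\,h)\cdot\nabla_kK$ become $\operatorname{div}_\eta(-\xi\mu)$ and $\operatorname{div}_\xi(-\nabla E^\top\eta\,\mu)$. The right-hand side acts on a compact symbol by

$$
\lim\int\big(u_n\,p_ns_n+s_n\,p_nu_n\big)=\lim2\operatorname{Re}\int s_n\,p_nu_n .
$$

Here we used that $\theta_i$ commutes with the multipliers up to $O(\varepsilon_n)$. By (3.1), this functional is bounded by $2M\|p\|_{L^2(\mu)}$. The Riesz representation theorem gives $\varsigma$. ∎

### 3.2. Only atoms contribute to the operator norm

Let $\mathcal A_x$ be the set of $(t,y)$ such that $t\in I_0$ and $\xi$ is an atom of the $\xi$-marginal of $\mu_{t,x}$. Let $\mathcal A_v$ be the set such that $t\in I_0$ and $\eta$ is an atom of the $\eta$-marginal of $\mu_{t,v}$. Both are Borel sets.

**Lemma 3.3 (Atomic bound).** *Let $p$ be a symbol. If all $\psi_i$ have compact support, then*

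$$
\limsup_n\,[p_nu_n]^2\le\int_{\mathcal A_x}p^2\,d\mu .
$$

*If all $\varphi_i$ have compact support, the same bound holds with $\mathcal A_v$.*

*Proof.* We begin with the first assertion. Multiply (3.2) by cutoffs and apply Lemma 3.1 with $X=(x,h)$, $V=(v,k)$, and $A=V$. For every $\vartheta\in C_c^\infty(I\times\Omega)$ and every Schwartz function $\beta$, the averages

$$
\overline K_n(t,x,h)=\iint\vartheta(t,z)\beta(k)K_n\,dv\,dk
\tag{3.4}
$$

then converge strongly in $L^2$, for $t\in I_0$ and $h$ in bounded sets. The tails of $\beta$ are harmless because $K_n$ is bounded.

Put $g_n=p_nu_n$ and consider its Gram kernel

$$
\Gamma_n(t,x,h)=\int g_n(t,x+\varepsilon_nh,v)\,\overline{g_n(t,x,v)}\,dv .
$$

Write both factors as superpositions of translates of $u_n$, and shift the variable $v$. Up to an error $O(\varepsilon_n)$ for bounded $h$, the $(i,j)$ term of $\Gamma_n$ equals

$$
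\iiint\overline K_n(t,x+\varepsilon_nh_2,\,h+h_1-h_2)\;\check\varphi_i(dh_1)\,\overline{\check\varphi_j(dh_2)\,\check\psi_j(k_2)}\,dk_2 ,
$$

where (3.4) is formed with $\vartheta=\theta_i\theta_j$ and $\beta=\check\psi_i(\cdot+k_2)$. By dominated convergence, $\Gamma_n$ converges strongly, in the same sense, to

$$
\Gamma(t,x,h)=\int e^{ih\cdot\xi}\,\nu_{t,x}(d\xi),
$$

where $\nu_{t,x}$ is the $\xi$-marginal of $p^2\mu_{t,x}$.

Let $h,h'$ be independent and uniformly distributed in the ball of radius $L$, and let $\mathbb E$ denote expectation. For a unit vector $\phi\in L^2_v$, translation invariance gives

$$
\int|\langle g_n(x,\cdot),\phi\rangle|^2dx
=\int\mathbb E\,|\langle g_n(x+\varepsilon_nh,\cdot),\phi\rangle|^2dx
\le\int\Big(\mathbb E\,|\Gamma_n(t,x+\varepsilon_nh',h-h')|^2\Big)^{1/2}dx .
$$

The inequality bounds the norm of a Gram operator by its Hilbert–Schmidt norm. Taking the supremum over $\phi$ and using strong convergence, we obtain

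$$
\limsup_n\,[g_n]^2\le\int_{I_0}\int\big(\mathbb E\,|\Gamma(t,x,h-h')|^2\big)^{1/2}dx\,dt .
$$

As $L\to\infty$, the computation behind Wiener's lemma gives

$$
\mathbb E\,|\Gamma(t,x,h-h')|^2=\iint\big|\mathbb E\,e^{ih\cdot(\xi-\xi')}\big|^2\,\nu_{t,x}(d\xi)\,\nu_{t,x}(d\xi')\longrightarrow\sum_\xi\nu_{t,x}(\{\xi\})^2 .
$$

The square root of this limit is at most the atomic mass of $\nu_{t,x}$. Dominated convergence proves the first assertion.

For the second, apply Lemma 3.1 with

$$
X=(v,k),\qquad V=(x,h),\qquad A=\big(E(t,x),\,\nabla E(t,x)h\big).
$$

The differences $E-E_n$ and $\nabla E\,h-G_n$ go into $R_n^1$. We must check that the set

$$
\{(x,h):\tau+E\cdot\kappa_1+h\cdot\nabla E^\top\kappa_2=0\}
$$

is null. If $\kappa_2\ne0$, then by (N1) almost every $x$-slice is a hyperplane. If $\kappa_2=0$ and $\kappa_1\ne0$, then $\nabla E^\top\kappa_1$ vanishes almost everywhere on a level set of the Sobolev function $E\cdot\kappa_1$, so that level set is null by (N1). If $\kappa=0$, the set is empty. The rest of the proof is unchanged, with $x$ and $v$ exchanged. ∎

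## 4. Why frequencies cannot be atomic in both variables

We now show that $\mathcal A_x$ and $\mathcal A_v$ are essentially disjoint away from $\zeta=0$. We use two tools. The first allows us to differentiate an identity that holds only on a measurable set.

For a $C^1$ function $F(t,y_1,\dots,y_N)$, write

$$
\dot F=\partial_tF+\sum_ib(t,y_i)\cdot\nabla_{y_i}F .
$$

**Lemma 4.1 (Differentiation on a zero set).** *Let $\mu^N=dt\,\mu_t^{\otimes N}$, and let $F$ be $C^1$ on an open subset of $I\times Y^N$. Then $\dot F=0$ holds $\mu^N$-almost everywhere on $\{F=0\}$.*

*Proof.* The masses of $\mu_t$ are bounded, and $t\mapsto\int\psi\,d\mu_t$ is absolutely continuous for every test function $\psi$. The product rule and (3.3) give

$$
\int\Big(\dot\psi+\psi\sum_i\varsigma(t,y_i)\Big)d\mu^N=0,
$$

first for products of test functions and then for all $\psi\in C^1_c$. Choose $\gamma\in C_c^\infty(\mathbb R)$ with $\gamma'(0)=1$, and replace $\psi$ by $\psi\,s\gamma(F/s)$. This gives $\int\psi\,\gamma'(F/s)\dot F\,d\mu^N=O(s)$. Letting $s\to0$ yields $\int_{\{F=0\}}\psi\dot F\,d\mu^N=0$ for every $\psi$ supported in the domain of $F$. ∎

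The second tool is the following result of De Philippis and Rindler [5, Corollary 1.13].

> If $\mathbf M$ is a finite $\mathbb R^{N\times N}$-valued measure on an open subset of $\mathbb R^N$ and its row-wise divergence is a finite measure, then $d\mathbf M/d|\mathbf M|$ has rank at most $N-1$ almost everywhere with respect to the Lebesgue-singular part of $|\mathbf M|$.

**Proposition 4.2 (Rigidity).** *We have $\mu(\mathcal A_x\cap\mathcal A_v\cap\{\zeta\ne0\})=0$.*

*Proof.* Suppose otherwise. Lemma 4.1 with $F=\eta$ shows that $\xi=0$ almost everywhere on $\{\eta=0\}$. A finite measure has countably many atoms, so the Lusin–Novikov theorem covers $\mathcal A_x$ and $\mathcal A_v$ by countably many Borel graphs. Hence there are Borel functions $\Xi,H$ and a Borel set $S$ with $\mu(S)>0$ on which

$$
t\in I_0,\qquad \xi=\Xi(t,x),\qquad \eta=H(t,v)\ne0 .
\tag{4.1}
$$

Since $E\in W^{1,1}(I\times\mathbb T^d)$, it agrees with a $C^1$ field $\widetilde E$, together with its first derivatives, outside a set of arbitrarily small measure [12, Section 6.6]. We shrink $S$ so that this agreement holds on $S$.

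By (4.1), a point of $S$ is determined by $(t,x,v)$. The measure $\mu|_S$ is therefore equivalent to Lebesgue measure on a set $\Sigma\subset I\times\Omega$ of positive measure. Subscripts on $S$ and $\Sigma$ will denote slices.

*Step 1: the velocity frequency is affine on slices.* Fix a component $\ell$ and put

$$
\pi(t,y)=(t,x,\xi_\ell),\qquad \beta=\big(1,\;v,\;-(\nabla E^\top\eta)_\ell\big)\in\mathbb R^{d+2}.
$$

For a test function $\psi$ on $I\times Y$, equation (3.3) gives

$$
\operatorname{div}\pi_\#(\psi\beta\mu)=\pi_\#\big((\dot\psi+\varsigma\psi)\mu\big),
$$

which is a finite measure. Let $\mu^\omega$ be the conditional measures of $\mu$ on the fibers $\pi^{-1}(\omega)$. The density of $\pi_\#(\psi\beta\mu)$ with respect to $\pi_\#\mu$ is then $\int\psi\beta\,d\mu^\omega$.

The graph of $\Xi_\ell$ is Lebesgue null in dimension $d+2$. Apply the De Philippis–Rindler theorem to the matrix formed from any $d+2$ test functions in a countable dense family. For $\pi_\#\mu$-almost every $\omega$ in the graph, the vectors $\int\psi\beta\,d\mu^\omega$ therefore span a proper subspace. Thus some nonzero vector $\mathbf n(\omega)$ satisfies $\mathbf n(\omega)\cdot\beta=0$ for $\mu^\omega$-almost every point.

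For almost every $(t,x)$ with $|\Sigma_{t,x}|>0$, take $\omega=(t,x,\Xi_\ell(t,x))$. Then $\mu^\omega|_S$ is equivalent to Lebesgue measure on $\Sigma_{t,x}$. This slice is not contained in an affine hyperplane, even up to a null set, so the last component of $\mathbf n(\omega)$ is nonzero. Hence $(\nabla E^\top H)_\ell$ is affine in $v$ almost everywhere on $\Sigma_{t,x}$. This holds for every $\ell$. By (N1), $H(t,\cdot)$ is itself affine there.

*Step 2: the affine function can be taken independent of $x$.* For $x_*\in\mathbb T^d$, let

$$
\Sigma(x_*)=\{(t,x,v)\in\Sigma:(t,x_*,v)\in\Sigma\}.
$$

Then $\int|\Sigma(x_*)|\,dx_*=\iint|\Sigma_{t,v}|^2\,dt\,dv>0$. Choose $x_*$ such that $|\Sigma(x_*)|>0$ and Step 1 applies at $(t,x_*)$ for almost every $t$. Replace $\Sigma$ by $\Sigma(x_*)$ and shrink $S$ accordingly. For almost every $t$, there are now $a(t)$ and $B(t)$ such that

$$
\eta=a(t)+B(t)v\quad\text{almost everywhere on }S_t.
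\tag{4.2}
$$

*Step 3: two differentiations.* Take $d+2$ points $y_0,\dots,y_d,y$. Where $v_0,\dots,v_d$ are affinely independent, the equations $\eta_i=\widehat a+\widehat Bv_i$ define smooth functions $\widehat a,\widehat B$ of $(y_0,\dots,y_d)$. All identities below hold for almost every $t$ and almost every tuple of points of $S_t$.

By (4.2), we have $\widehat a=a(t)$, $\widehat B=B(t)$, and $\eta-\widehat a-\widehat Bv=0$. Lemma 4.1 gives

$$
\xi+\dot{\widehat a}+\dot{\widehat B}\,v+B(t)E(t,x)=0 .
$$

Fix $t,y_0,\dots,y_d,x$, and let $v$ vary in $\Sigma_{t,x}$. Since $\xi=\Xi(t,x)$ does not vary, we obtain $\dot{\widehat B}=0$. It follows that $\xi+B(t)E(t,x)$ is constant on $S_t$, so

$$
\xi-\xi_0+\widehat B\big(\widetilde E(t,x)-\widetilde E(t,x_0)\big)=0 .
$$

Apply Lemma 4.1 again and use $\dot{\widehat B}=0$. This produces a vector $c(t)$ with

$$
-\nabla E^\top\eta+B(t)\big(\partial_tE+\nabla E\,v\big)=-c(t)\quad\text{almost everywhere on }S_t.
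\tag{4.3}
$$

Substituting (4.2) gives

$$
\big(B\,\partial_tE-\nabla E^\top a+c\big)+\big(B\nabla E-\nabla E^\top B\big)v=0 .
$$

Varying $v$ once more shows that both brackets vanish. For a set of times of positive measure in $I_0$, the identities (2.3) thus hold on a set of $x$ of positive measure. By (N2), $a=0$ and $B=0$ at these times. Then (4.2) contradicts $\eta\ne0$. ∎

## 5. Low-rank errors and the necessity of energy localization

### 5.1. A fixed rank retains only the weak limit

**Theorem 5.1 (Oscillations cannot be compressed).** *Suppose that (H1)–(H3) hold and $u_n\rightharpoonup u$ in $L^2(I\times\Omega)$. Let $I_0\subset I$ be a measurable set of nondegenerate times for $E$. Then*

$$
\int_{I_0}\|u_n(t)-u(t)\|_{\rm op}^2\,dt\to0 .
\tag{5.1}
$$

*Consequently, for every fixed $r$,*

$$
\int_{I_0}e_r(u_n)^2\,dt=\int_{I_0}e_r(u)^2\,dt+\int_{I_0}\|u_n-u\|^2\,dt+o(1).
\tag{5.2}
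$$

*Proof.* We may take $I_0$ to be Borel. Multiplication by a smooth cutoff in $(t,v)$ preserves (H1) and (H2), with a larger $M$. By (H1), the cutoff can be chosen to change all $u_n$ by an arbitrarily small amount in $L^2$. For (5.1), we may therefore assume that the $u_n$ have a common compact support.

Fix an even smooth function $0\le\varphi\le1$ with $\varphi(\xi)=1$ for $|\xi|\le1$ and $\varphi(\xi)=0$ for $|\xi|\ge2$. Write $|\zeta|_\infty=\max(|\xi|,|\eta|)$.

*Step 1: one scale.* Put

$$
m(\zeta)=\varphi(\xi/2)\big(1-\varphi(2\xi)\varphi(2\eta)\big).
$$

This function vanishes near $\zeta=0$ and equals one when $|\xi|\le2$ and $|\zeta|_\infty\ge1$. We claim that

$$
[m(\varepsilon_nD)u_n]\to0\quad\text{for every sequence }\varepsilon_n\to0.
\tag{5.3}
$$

It suffices to treat subsequences that have a frequency measure $\mu$. Choose a cutoff $0\le\theta\le1$ equal to one near the common support. Then $(1-\theta)m(\varepsilon_nD)u_n\to0$ in $L^2$.

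By the second bound of Lemma 3.3, the symbol $\theta m\,(1-\varphi(\eta/L))$ contributes at most $\mu(\{|\eta|\ge L\})^{1/2}$ to the limit superior. This is small for large $L$.

The remaining symbol $p=\theta m\,\varphi(\eta/L)$ is compact and vanishes at $\zeta=0$. Compact symbols are dense in $L^2(\mu)$, so we can choose one, $p'$, within any distance $\delta$ of $p\mathbf 1_{\mathcal A_x}$. Then

$$
\int_{\mathcal A_x}(p-p')^2\,d\mu\le\delta^2,\qquad \int_{\mathcal A_v}(p')^2\,d\mu\le\delta^2 ,
$$

where the second inequality uses Proposition 4.2. Apply the first bound of Lemma 3.3 to $p-p'$ and the second to $p'$. This proves (5.3). The same argument applies with $\xi$ and $\eta$ exchanged in $m$.

*Step 2: low frequencies.* Let $\Pi_\lambda$ be the Fourier projection onto $|\zeta|_\infty\le\lambda$. Each Fourier coefficient of $u_n$ is bounded in $H^1(I)$ by the equation, and so converges uniformly in time. Dominated convergence gives $\Pi_\lambda u_n\to\Pi_\lambda u$ in $L^2$ for fixed $\lambda$. We can therefore choose $\lambda_n=2^{i_n}\to\infty$ so slowly that $\Pi_{\lambda_n}u_n\to u$ in $L^2$. It remains to prove $[(1-\Pi_{\lambda_n})u_n]\to0$.

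*Step 3: a bound uniform in time.* Let $P_\lambda=\varphi(D_x/\lambda)\varphi(D_v/\lambda)$, with convolution kernel $\Psi_\lambda$, and put $b_n=(v,E_n)$. Then

$$
\mathcal L_{E_n}P_\lambda u_n=P_\lambda\mathcal L_{E_n}u_n+\int\nabla\Psi_\lambda(z')\cdot\big(b_n(z)-b_n(z-z')\big)u_n(z-z')\,dz' .
$$

Since $u_n$ is bounded with bounded support, the integral has $L^2$ norm at most

$$
C\big(1+\|\nabla E_n\|_{L^2(I\times\mathbb T^d)}\big)\int|z'|\,|\nabla\Psi_\lambda(z')|\,dz'\le C .
$$

For $g=(P_{\lambda'}-P_\lambda)u_n$, we have $\frac d{dt}\|g\|^2=2\langle g,\mathcal L_{E_n}g\rangle$, and $g$ vanishes near the ends of $I$. Hence

$$
\operatorname*{ess\,sup}_t\|g(t)\|^2\le C\|g\|_{L^2},
\tag{5.4}
$$

uniformly in $n,\lambda,\lambda'$. Passing to the limit, we may also take $\lambda'=\infty$.

*Step 4: all scales.* Fix $0<\delta<1$. For $i\ge i_n$, call $\|(\Pi_{2^{i+1}}-\Pi_{2^i})u_n\|_{L^2}^2$ the mass of $i$. The total mass is bounded. Mark $i_n$, and then mark an index whenever the mass accumulated since the last mark exceeds $\delta$. There are at most $C/\delta$ marks, and each run of unmarked indices has mass at most $\delta$.

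Partition $[0,\infty)$ into the following intervals:

- the interval $J_0=[0,\lambda_n]$;
- the *short* intervals $(2^i,2^{i+1}]$, where $i\ge i_n$ is marked or adjacent to a marked index;
- the remaining maximal intervals, which we call *long*.

There are at most $C/\delta$ intervals. The function $(1-\Pi_{\lambda_n})u_n$ is the sum of the blocks

$$
u_n^{JJ'}=\mathbf 1_J(|D_x|)\mathbf 1_{J'}(|D_v|)u_n,\qquad (J,J')\ne(J_0,J_0).
$$

If $J$ lies below $J'$, put $\Lambda=\sup J$. If $J=J'$ is short, put $\Lambda=\inf J$. In both cases $\Lambda\ge\lambda_n$, and $m(\zeta/\Lambda)=1$ on the frequencies of the block. Projections acting on one variable do not increase the operator norm, so

$$
[u_n^{JJ'}]\le\sup_{\Lambda\ge\lambda_n}[m(D/\Lambda)u_n].
$$

The right-hand side tends to zero by (5.3). The case in which $J$ lies above $J'$ is symmetric.

Finally, let $J=(2^\alpha,2^{\beta+1}]$ be long, where $\beta$ may be infinite. The symbol of $P_{2^{\beta+1}}-P_{2^{\alpha-1}}$ equals one on the frequencies of $u_n^{JJ}$. It is supported in the shells with indices $\alpha-1,\dots,\beta+1$, all of which are unmarked. By (5.4), $\|u_n^{JJ}(t)\|\le C\delta^{1/4}$ for almost every $t$.

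These diagonal blocks have orthogonal row spaces and orthogonal column spaces. The operator norm of their sum is therefore the largest of their operator norms. We conclude that

$$
\limsup_n\,[(1-\Pi_{\lambda_n})u_n]\le C\delta^{1/4},
$$

which proves (5.1).

Weyl's inequality now gives $\sigma_j(u_n)\to\sigma_j(u)$ in $L^2(I_0)$ for each $j$. Weak convergence gives

$$
\int_{I_0}\|u_n\|^2=\int_{I_0}\|u\|^2+\int_{I_0}\|u_n-u\|^2+o(1).
$$

Since $e_r^2=\|\cdot\|^2-\sum_{j\le r}\sigma_j^2$, identity (5.2) follows. ∎

### 5.2. Necessity of energy localization

For fixed $s>0$, consider the one-sided energy of the type used in [18, Section 7],

$$
\mathcal E_s(u)=\|u\|^2+\|(1-\Delta_x)^su\|^2+\|(1-\Delta_v+|v|^2)^su\|^2 .
$$

Let $\mathcal P_N$ be the orthogonal projection onto products of Fourier modes of frequency at most $N$ and Hermite functions of degree at most $N$.

**Theorem 5.2 (Low rank is equivalent to energy localization).** *Let $\mathcal F$ be a compact subset of $L^2(I;H^1(\mathbb T^d))$. Assume that each $E\in\mathcal F$ has $\partial_tE\in L^1$ and is nondegenerate at almost every time. Let $\mathcal U$ be a family satisfying (H1) and (H2) uniformly, with fields in $\mathcal F$. Then there is a sequence $\gamma_N\to0$ such that, for all $u\in\mathcal U$ and all $r,N$,*

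$$
\|u-\mathcal P_Nu\|_{L^2}^2\le\int_Ie_r(u)^2\,dt+\sqrt r\,\gamma_N .
\tag{5.5}
$$

*Moreover, the following statements are equivalent.*

1. *$\sup_{u\in\mathcal U}\int_Ie_r(u)^2\,dt\to0$ as $r\to\infty$.*
2. *For every $\delta>0$ there is $Q$ such that each $u\in\mathcal U$ lies within $\delta$, in $L^2(I\times\Omega)$, of a curve in the ball $\{\mathcal E_s\le Q^2\}$.*

*Proof.* Take any $u_n\in\mathcal U$ and $N_n\to\infty$. Along a subsequence, the fields converge and $u_n\rightharpoonup u$. Since $\mathcal P_N$ is a product of projections acting on one variable each,

$$
\|(1-\mathcal P_{N_n})u_n\|_{\rm op}\le2\|u_n-u\|_{\rm op}+\|(1-\mathcal P_{N_n})u\| .
$$

Theorem 5.1 therefore gives $\sup_{u\in\mathcal U}\int_I\|(1-\mathcal P_N)u\|_{\rm op}^2\,dt\to0$.

At a fixed time, let $g=(1-\mathcal P_N)u$, and let $Z$ be a rank-$r$ truncated SVD of $u$. The sum of the singular values of $Z$ is at most $\sqrt r\,\|u\|$. Hence

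$$
\|g\|^2=\langle g,u-Z\rangle+\langle g,Z\rangle\le\tfrac12\|g\|^2+\tfrac12e_r(u)^2+\sqrt r\,\|u\|\,\|g\|_{\rm op}.
$$

Integration in time proves (5.5).

If statement 1 holds, (5.5) makes $\mathcal P_Nu$ uniformly close to $u$ for large $N$. Since $|u|\le M$, the curves $\mathcal P_Nu$ lie in a common energy ball, which gives statement 2. Conversely, $\mathcal P_N$ converges to the identity uniformly on each energy ball, and its values have rank at most $(2N+1)^d$. ∎

Fix a rank and a tolerance. Under these hypotheses, (5.5) supplies one Fourier–Hermite space that matches every approximation of that rank up to the tolerance, on the whole family $\mathcal U$.

### 5.3. Sharpness for analytic fields in one dimension

**Theorem 5.3 (Classification of the exceptions).** *Let $d=1$, and let $E$ be real analytic near $\overline I\times\mathbb T$ with zero spatial mean. Conclusion (5.1) holds with $I_0=I$, for all weakly convergent sequences satisfying (H1)–(H3), if and only if $E$ is not of the form (2.1).*

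*Proof.* If $E$ has the form (2.1), the sequence (2.2) violates (5.1). Assume that $E$ does not have this form. In particular, $E\not\equiv0$.

A relation $BE_t-aE_x+c=0$ on a set of positive measure extends to all of $\mathbb T$, and integration gives $c=0$. Thus $t$ is degenerate exactly when the Gram determinant of $E_t(t,\cdot)$ and $E_x(t,\cdot)$ vanishes. If this analytic function of $t$ is not identically zero, Theorem 5.1 applies.

Otherwise, $E_t$ is a multiple of $E_x$ whenever $E(t,\cdot)\ne0$. Then $\int E^2dx$ is constant on an interval, and hence on $I$. It follows that $E=U(x-q(t))$ with $U$ nonconstant and $q$ analytic. By assumption, $q'''\ne0$ almost everywhere.

Condition (N1) holds at all times. Condition (N2) was used only in the last lines of the proof of Proposition 4.2, which we replace as follows. The second identity in (2.3) reads $-(Bq'+a)U'+c=0$. Since $U'$ is analytic and nonconstant, $a=-Bq'$ and $c=0$. Thus $\eta=\widehat B(v-q')$ on $S$, and $B\ne0$.

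Lemma 4.1 and $\dot{\widehat B}=0$ give $\xi+\widehat B(E-q'')=0$. A second application, together with (4.3), gives $Bq'''=-c=0$ on a set of times of positive measure. This is a contradiction. ∎

## 6. The Vlasov–Poisson system

We now let the field depend on the solution:

$$
\mathcal L_{E[f]}f=0,\qquad E[f]=\pm\nabla\Delta^{-1}(\rho-\overline\rho),\qquad \rho=\int f\,dv,\qquad j=\int vf\,dv .
\tag{6.1}
$$

The bar denotes the spatial mean, and either sign is allowed. We consider weak solutions satisfying

$$
0\le f\le M,\qquad \sup_t\int_\Omega(1+|v|^m)f\,dz\le M\quad\text{for some }m>d.
\tag{6.2}
$$

For $d=1$, every bounded nonnegative classical solution of finite mass and energy satisfies (6.2) for all time with $m=2$. Indeed, the mass bounds the field, so energy conservation bounds the second moment.

### 6.1. Verification of the three conditions

**Lemma 6.1 (Compactness of the fields).** *Let $f_n$ solve (6.1) on $I$ and satisfy (6.2) with common $m$ and $M$. A subsequence converges weakly to a solution $f$ satisfying (6.2), and (H1)–(H3) hold with $E_n=E[f_n]$ and $E=E[f]$.*

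*Proof.* Conditions (H1) and (H2) are immediate. Splitting the velocity integrals at an optimal radius bounds $\rho_n$ in $L^\infty_tL^{(m+d)/d}_x$ and $j_n$ in $L^\infty_tL^{(m+d)/(d+1)}_x$. The first exponent exceeds two, so $E_n$ is bounded in $L^\infty_tH^1_x$.

Lemma 3.1, with $X=x$, $V=v$, $A=v$, and $I_0=I$, makes truncated velocity averages of $f_n$ relatively compact. The moment bound controls the tails in $L^1$. Interpolation then gives $\rho_n\to\rho$ in $L^2(I\times\mathbb T^d)$. Hence $E_n\to E$ in $L^2_tH^1_x$, and $f$ solves (6.1).

Finally, $\partial_tE=\mp\nabla\Delta^{-1}\operatorname{div}j$. This is integrable by the Calderón–Zygmund inequality, since $(m+d)/(d+1)>1$. ∎

Theorem 5.1 thus applies to all such sequences of nonlinear solutions. Solutions satisfying (6.2) are renormalized [7], so they are continuous in $L^2$ and conserve $\|f(t)\|$.

For $d=1$, we have $E_x=\pm(\rho-\overline\rho)$ and $E_t=\mp(j-\overline j)$. A time is then degenerate exactly when

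$$
\alpha\rho(t,x)+\beta j(t,x)=\gamma\quad\text{on a set of positive measure, for some }(\alpha,\beta)\ne0\text{ and }\gamma\in\mathbb R.
\tag{6.3}
$$

Homogeneous states and travelling Bernstein–Greene–Kruskal waves [2] satisfy (6.3).

### 6.2. Solutions that keep a bounded rank for all time

Let $f$ be a global solution satisfying (6.2). By Lemma 6.1, every sequence $t_n\to\infty$ has a subsequence along which $f(t_n+\cdot)$ converges weakly, on all bounded intervals, to a solution $f_*$. We call $f_*$ a *limit state*. Its *mixing defect* is the constant

$$
\mathcal D=\|f(0)\|^2-\|f_*(t)\|^2\ge0 .
$$

The convergence is strong exactly when $\mathcal D=0$.

**Theorem 6.2 (Long-time alternative).** *Let $f$ be a global solution of (6.1) satisfying (6.2). Suppose that the field of a limit state is nondegenerate on a set of times of positive measure, and let $\mathcal D$ be its mixing defect. Then*

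$$
\limsup_{t\to\infty}e_r(f(t))^2\ge\mathcal D\quad\text{for every }r.
$$

*Consequently, if $\sup_t\operatorname{rank}_\delta f(t)<\infty$ for every $\delta>0$, then each limit state either is a strong limit or has a field that is degenerate at almost every time. For $d=1$, the second alternative means that it satisfies (6.3) at almost every time.*

*Proof.* Let $I_0$ be a bounded set of nondegenerate times with positive measure. Lemma 6.1, identity (5.2), and conservation of the $L^2$ norms give

$$
\int_{I_0}e_r(f(t_n+t))^2\,dt\longrightarrow\int_{I_0}e_r(f_*(t))^2\,dt+\mathcal D\,|I_0| .
\tag{6.4}
$$

This proves the first assertion. If $\mathcal D>0$, it makes $\operatorname{rank}_\delta f(t)$ unbounded for every $\delta<\sqrt{\mathcal D}$, which proves the second. ∎

### 6.3. A delayed pulse destroys the low rank of Landau damping

In the following situation the limit state can be identified, so nondegeneracy need not be assumed. Let $d=1$, and let $f$ be a global classical solution satisfying (6.2) with $m=2$. Assume that it is Landau damped:

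$$
f(t,x+tv,v)\to f_\infty\quad\text{in }L^2(\Omega).
$$

Assume also that the spatial mean $\overline{f_\infty}(v)$ is a Schwartz function and that $\mathcal D=\|f_\infty-\overline{f_\infty}\|^2>0$. See [3] for solutions with prescribed $f_\infty$, and [21] for damping near stable equilibria.

Fix any $\alpha\ne0$. Let $f^T$ agree with $f$ up to time $T$ and evolve on $[T,T+1]$ with the additional force $\alpha(1+t-T)\cos x$.

**Corollary 6.3 (Rank growth after a pulse).** *For every $0<\delta<\sqrt{\mathcal D}$,*

$$
\sup_{t\ge0}\operatorname{rank}_\delta f(t)<\infty,\qquad
\lim_{T\to\infty}\;\sup_{T\le t\le T+1}\operatorname{rank}_\delta f^T(t)=\infty .
$$

*Proof.* The functions $f(t,x+tv,v)$ form a relatively compact subset of $L^2$. The shear commutes with truncation of the Fourier series in $x$, which gives the first assertion.

Let $T_n\to\infty$ and $u_n(t)=f^{T_n}(T_n+t)$. The total forces are uniformly bounded, so (6.2) holds uniformly on $[0,1]$. The proof of Lemma 6.1 is unchanged by the external force. It yields a weak limit $f_*$ that solves the forced equation. By the Riemann–Lebesgue lemma, $f_*(0)=\overline{f_\infty}$.

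For a short time, the forced equation has a smooth, rapidly decreasing solution $f^\circ$ with this initial value. We identify it with $f_*$ by the weighted estimate used in [18, Section 7]. Put $g=\sqrt{1+v^2}\,(f_*-f^\circ)$, which lies in $L^\infty_tL^2$ by (6.2). The Cauchy–Schwarz inequality gives $\|E[f_*]-E[f^\circ]\|_\infty\le C\|g\|$. The renormalized equation for the difference then gives $\frac d{dt}\|g\|^2\le C\|g\|^2$, so $f_*=f^\circ$.

At $t=0$, the density and current of $f^\circ$ are constant in $x$. The total field therefore satisfies $E=E_t=\alpha\cos x$ at that time, and $W=\alpha^2$ in (2.4). By continuity, all times in some interval $I_0=(0,t_0)$ are nondegenerate.

Since $\|u_n(t)\|^2-\|f_*(t)\|^2=\mathcal D$, the limit (6.4) holds for $u_n$. No subsequence can therefore have bounded $\operatorname{rank}_\delta$ on $I_0$. ∎

## 7. Stationary fields

A stationary field is exceptional in Theorem 5.3, because the prepared oscillations (2.2) have rank two. For linear transport, the filaments generated from one fixed initial value nevertheless require a growing rank. Here a classical oscillatory integral estimate also gives the rate.

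**Proposition 7.1 (Linear rank growth).** *Let $d=1$ and $E=-\Phi'(x)$, with $\Phi$ real analytic and nonconstant on $\mathbb T$. Let $\mathcal L_Ef=0$ with $f(0)=f_0\in L^2(\Omega)$. Let $f_*$ be the average of $f_0$ along particle orbits, and put $\mathcal D=\|f_0-f_*\|^2$. For $0<\delta<\sqrt{\mathcal D}$, there are $c,C>0$ such that*

$$
ct\le\operatorname{rank}_\delta f(t)\le Ct\quad\text{for all large }t.
$$

*Proof.* Remove the finitely many critical levels of $\mathcal H=v^2/2+\Phi$. The rest of $\Omega$ consists of finitely many annuli with coordinates $(\mathcal H,\vartheta)$, in which $\dot\vartheta=\omega(\mathcal H)>0$ and $\omega$ is analytic.

The function $\omega$ is not affine on any annulus. To see this, continue the family of orbits, upward in energy for trapped orbits and downward for passing orbits, until it meets an equilibrium at a finite energy $\mathcal H_c$. The period then tends to infinity. An affine $\omega$ would be a multiple of $|\mathcal H-\mathcal H_c|$. The area $\int2\pi\,d\mathcal H/\omega$ swept out near $\mathcal H_c$ would be infinite, which is impossible. Hence

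$$
\partial_x\partial_v\,\omega(\mathcal H)=\omega''(\mathcal H)\,v\,\Phi'(x)\ne0\quad\text{almost everywhere.}
$$

Fix $\epsilon>0$. Approximate $f_0-f_*$ by finitely many nonzero Fourier modes in $\vartheta$ with smooth coefficients, and cut them off near the zeros of this mixed derivative. We obtain a finite sum

$$
g(t)=\sum_{k\ne0}a_k(x,v)e^{-ikt\omega(\mathcal H)},\qquad \|f(t)-f_*-g(t)\|\le\epsilon\quad\text{for all }t,
$$

with $a_k\in C_c^\infty$. Hörmander's estimate [17] states that a kernel $ae^{it\phi}$, with $a\in C_c^\infty$, $\phi$ real and smooth, and $\partial_x\partial_v\phi\ne0$ on the support of $a$, has operator norm $O(t^{-1/2})$. Thus $\|g(t)\|_{\rm op}\le C_\epsilon t^{-1/2}$.

Let $Z$ be a rank-$r$ truncated SVD of $f(t)$ with error at most $\delta$. Then

$$
\mathcal D=\langle f(t)-Z,f(t)-f_*\rangle+\langle Z,f(t)-f_*\rangle\le\delta\sqrt{\mathcal D}+\|f_0\|\big(\epsilon+C_\epsilon\sqrt{r/t}\big).
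$$

For small $\epsilon$, this gives $r\ge ct$. For the upper bound, take $\epsilon<\delta/2$. Since $\|\partial_xg(t)\|\le Ct$ and $f_*$ is fixed, $Ct$ Fourier modes in $x$ approximate $f_*+g(t)$ within $\delta/2$. ∎

## 8. Conclusions

Energy localization was introduced in [18] as a sufficient condition for mesh-robust low-rank error bounds. For Vlasov solutions satisfying (H1)–(H3) with nondegenerate limit fields, an approximate form of it is also necessary for the ranks to stay bounded. The low rank of filaments under free streaming reflects a degeneracy of the field. Among analytic fields of zero mean in one dimension, only the rigid waves (2.1) share it. For the nonlinear Vlasov–Poisson system under (6.2), mixing toward a nondegenerate limit forces an error of at least $\sqrt{\mathcal D}$, in the limit superior, on every method of fixed rank.

These statements concern the $L^2$ error of the distribution. The fields in Lemma 6.1 converge strongly, so a small rank may still reproduce macroscopic quantities. Two questions remain open: a rate for $\gamma_N$ in (5.5) for self-consistent fields, and the growth of the rank for nonlinear solutions that relax to a single travelling wave.

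## Appendix A. Proof of the averaging lemma

Let $\mathcal B$ be a ball containing the $V$-supports, and define

$$
\nu(t,s)=\sup_{|(\tau,\kappa)|=1}\big|\{V\in\mathcal B:|\tau+A(t,V)\cdot\kappa|<s\}\big| .
$$

By compactness of the sphere and dominated convergence, $\nu(t,s)\to0$ as $s\to0$ for almost every $t\in I_0$. For a bounded sequence in $L^2_{t,X}$, let $\operatorname{nc}$ denote the infimum of all $\delta$ such that the sequence lies within distance $\delta$ of a compact set.

Fix $s>0$ and $\theta\in C_c^\infty(I)$ with $0\le\theta\le1$. Write $\theta=\sum_i\theta_i$, with smooth $\theta_i\ge0$ supported in short intervals that overlap at most twice. By approximating $A$ with a smooth function and freezing time, we can choose these intervals and smooth functions $A_i(V)$ so that

$$
\Delta=\sum_i\int\theta_i^2\,\|A(t)-A_i\|_{L^2(\mathcal B)}^2\,dt
$$

is as small as we wish. The function $F=\theta_iF_n$ satisfies

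$$
\partial_tF+A_i\cdot\nabla_XF=\operatorname{div}_X\big(\theta_iR_n^1+\theta_i(A_i-A)F_n\big)+\operatorname{div}_V(\theta_iR_n^2)+\theta_iR_n^3+\theta_i'F_n=:R .
$$

Take the Fourier transform in $(t,X)$, with dual variable $\omega=(\tau,\kappa)$, and put $L=(\tau+A_i\cdot\kappa)/|\omega|$. Let $0\le\psi\le1$ be smooth, equal to one on $[-1,1]$, and supported in $(-2,2)$. Then

$$
\int\widehat F\,dV=\int\psi(L/s)\widehat F\,dV+\int\frac{1-\psi(L/s)}{i|\omega|L}\,\widehat R\,dV .
$$

For almost every $t$, Chebyshev's inequality gives

$$
|\{V\in\mathcal B:|L|<2s\}|\le\nu(t,3s)+s^{-2}\|A(t)-A_i\|_{L^2(\mathcal B)}^2 .
$$

Also, the squared $L^2$ norm of $F$ is at most $C\int\theta_i^2dt$. By the Cauchy–Schwarz inequality, the first term therefore has squared $L^2_\omega$ norm at most

$$
C\int\theta_i^2\Big(\nu(t,3s)+s^{-2}\|A(t)-A_i\|_{L^2(\mathcal B)}^2\Big)dt .
\tag{A.1}
$$

In the second term, integrate the $V$-divergence by parts. On $\{|\omega|\ge\Lambda\}$, its squared norm is at most (A.1) plus $Cs^{-2}\|R_n^1\|_{L^2}^2+C_{i,s}\Lambda^{-2}$. On $\{|\omega|<\Lambda\}$, the functions $\int\widehat F\,dV$ are uniformly bounded and uniformly Lipschitz, and hence relatively compact. Letting $n\to\infty$ and then $\Lambda\to\infty$, we find that $\operatorname{nc}(\int\theta_iF_n\,dV)^2$ is bounded by (A.1), with a larger constant.

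The approximating compact sets may be restricted to the time supports of the $\theta_i$. Since these overlap at most twice, the squared bounds add up to a factor of two:

$$
\operatorname{nc}\Big(\theta\int F_n\,dV\Big)^2\le C\int\theta^2\,\nu(t,3s)\,dt+Cs^{-2}\Delta .
$$

Let $\Delta\to0$ and then $s\to0$. The right-hand side becomes at most $C\int_{I\setminus I_0}\theta^2\,dt$. Finally, let $\theta\to\mathbf 1_{I_0}$ in $L^2(I)$. The averages are uniformly bounded with a common compact support, so $\operatorname{nc}(\mathbf 1_{I_0}\int F_n\,dV)=0$. ∎
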